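# Nonnegativity and Worst-Case Negative Errors in Stable Principal Component Pursuit with Random Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ni, Zhu, and Yu test their primal-dual algorithm on stable principal component pursuit with a nonnegative low-rank part. We ask what nonnegativity contributes to recovery. Their model fails to recover a positive $n\times n$ matrix of rank $r$, for every weight, once a square block of side greater than $n/\sqrt r$ carries negative errors. We change one line of the algorithm, so that observations contradicting nonnegativity are not penalized. Suppose that the factors have independent uniform entries on $[0,1]$ and $r\le cn$. With high probability, noiseless recovery is then exact simultaneously for all patterns with at most $\delta n$ errors per row and column, provided that these errors make the observed entries negative. Here $c$ and $\delta$ are absolute constants. For each such pattern, recovery also withstands noise and further errors of arbitrary values at independent random positions of density $p<1/2$, if $r+\log n\le c(1-2p)^2n$. The proof rests on an uncertainty principle for the nuclear norm.

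## 1. Introduction

We study the following model for splitting a matrix $M\in\Re^{n\times n}$ into a nonnegative low-rank part, gross errors, and noise:

$$\min_{L,S,Z}\ \|L\|_*+\rho\|S\|_1\quad\text{s.t.}\quad L+S+Z=M,\quad \|Z\|_F\le\sigma,\quad L\ge0. \tag{1}$$

Following [1], Ma, Ni, Zhu, and Yu [2] use (1) to test their customized proximal point algorithm (CPPA). Their low-rank matrix is $L^*=R_1R_2^\top$, where the $n\times r$ factors have uniform entries on $[0,1]$ and $r$ is proportional to $n$. Their errors are uniform on $[-500,500]$. The constraint $L\ge0$ costs them an auxiliary variable and a second multiplier, so it is natural to ask what it buys.

Since $L^*$ is positive, the constraint is inactive at $L^*$ and has no effect on whether $L^*$ is optimal. Yet nonnegativity is informative: an observation below $-\sigma$ must be a gross error, and nearly half of the errors in these experiments are negative. We therefore consider the *screened model*

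$$\min_{L,S,Z}\ \|L\|_*+\rho\sum_{M_{ij}\ge-\sigma}|S_{ij}|\quad\text{s.t.}\quad L+S+Z=M,\quad \|Z\|_F\le\sigma,\quad L\ge0, \tag{2}$$

in which such errors become erasures. The question is how many of them can be corrected when their positions are not random.

For random positions, Candès et al. [3] prove exact recovery up to rank $cn/(\mu\log^2n)$, where $\mu\ge1$ is the incoherence parameter. Noise is treated in [4] and dense random-sign errors in [5]. For erasures alone, $C\mu nr\log n$ uniformly sampled entries suffice [6].

For arbitrary positions, the known guarantees are much weaker [7–9]. The closest work is that of Chen, Jalali, Sanghavi, and Caramanis [9], who also point out the advantage of treating erasures differently from errors. They allow $O(n/(\mu r))$ arbitrary errors or erasures per row and column, or $O(n/(\mu r\log^4n))$ when random errors are present as well. At proportional rank this is at most a bounded number per row. Incoherence alone cannot give more, as one sees by erasing one block of a block diagonal matrix with $r$ all-ones blocks. Proportional rank has been analyzed for a single missing block [10], but we know of no such result that covers all patterns at once.

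We show that, for the factors used in [2] and $r\le cn$, model (2) corrects $\delta n$ screened errors per row and column. The result has three features. First, it holds for all such patterns simultaneously, so the pattern may be chosen with full knowledge of $L^*$. At proportional rank, (1) already fails on a block of side $O(\sqrt n)$. Second, once the pattern is fixed, one may add noise and randomly placed errors of density $p<1/2$, provided that $r+\log n\le c(1-2p)^2n$. The values of these errors may depend on their positions. Finally, the proof yields an inequality of independent interest. With high probability, the projector $P$ onto the range of $R_1$ satisfies

$$\|PS\|_*\le\tfrac14\|S\|_*\quad\text{for every }S\text{ with at most }\delta n\text{ nonzero entries per column.}$$

The Frobenius version of this inequality follows column by column from standard estimates. The spectral version is false, as $S=I$ shows.

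Section 2 collects notation and tools. Section 3 explains the failure of (1) and gives the algorithm for (2). Section 4 proves the recovery theorem, Section 5 applies it to the algorithm and treats matrix completion, and Section 6 concludes.

## 2. Preliminaries

*2.1. Notation and Transversal Subspaces.* We write $\|\cdot\|$ for the Euclidean and spectral norms. The orthogonal projector onto a subspace $U$ is $P_U$, and $D_I$ is the projector onto the coordinates in $I$. The matrix $H_\Gamma$ agrees with $H$ on the set of positions $\Gamma$ and vanishes elsewhere. We call $\Gamma$ *$s$-thin* if it has at most $s$ positions in each row and column, and a vector *$s$-sparse* if it has at most $s$ nonzero entries. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

Given subspaces $U,V\subset\Re^n$, put $H_\perp=(I-P_U)H(I-P_V)$. The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks. Hence, if $L=P_ULP_V$,

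$$\|L+H\|_*\ge\|L\|_*+\|H_\perp\|_*-\|P_UHP_V\|_*. \tag{3}$$

*Definition 1.* A subspace $U$ is *$(s,\varepsilon)$-transversal* if $\operatorname{tr}(P_UP_E)\le\varepsilon^2\dim E$ for every subspace $E$ spanned by $s$-sparse vectors.

This is a metric relative of the inner dimension of Paturi and Pudlák [11]. Taking $\dim E=1$ gives $\|P_UD_I\|\le\varepsilon$ whenever $|I|\le s$.

*2.2. Probabilistic and Counting Tools.* We use five known facts.

**(F1)** [12, Theorem 5.39]. Let $G\in\Re^{N\times d}$ have independent rows $g$ with $\mathbb Egg^\top=I$ and sub-Gaussian norm bounded by an absolute constant. With probability at least $1-2e^{-ct^2}$, its singular values lie between $\sqrt N-C\sqrt d-t$ and $\sqrt N+C\sqrt d+t$.

**(F2)** [13, Theorem 6.10]. If $f$ is a convex $\Lambda$-Lipschitz function of independent variables, each ranging in an interval of length at most $4$, then $\mathbb P(f>\mathbb Ef+t)\le e^{-ct^2/\Lambda^2}$.

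**(F3)** [13, Theorem 11.6]. For independent random signs $\epsilon_i$ and a bounded set $\mathcal T$, $\mathbb E\sup_{t\in\mathcal T}\sum_i\epsilon_i|t_i|\le\mathbb E\sup_{t\in\mathcal T}\sum_i\epsilon_it_i$.

**(F4)** [14, Corollary 3.12, applied to the symmetric dilation]. Let $X\in\Re^{n\times n}$, $n\ge2$, have independent symmetric entries of modulus at most $1$ and variance at most $v^2$. For each $\zeta>0$, $\mathbb E\|X\|\le(2+\zeta)v\sqrt n+C_\zeta\sqrt{\log n}$.

**(F5)** [15, 16]. A family of $N$ real polynomials of degree at most $2$ in $q\le N$ variables has at most $(16eN/q)^q$ sign patterns in $\{-,0,+\}^N$.

## 3. The Main Algorithm

*3.1. Assumption.* Our data include the low-rank matrices of [2].

*Assumption 2.* Each of $R_1,R_2\in\Re^{n\times r}$ has independent entries uniform on $[0,1]$. The two matrices may be dependent, or even equal. The observation is $M=L^*+S^*+Z^*$, where $\|Z^*\|_F\le\sigma$ and $L^*=R_1BR_2^\top\ge0$ for some $B\in\Re^{r\times r}$.

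Let $\Xi=\{(i,j):M_{ij}<-\sigma\}$ be the screened set. Since $L^*\ge0$ and $|Z^*_{ij}|\le\sigma$, the set $\Xi$ lies in the support of $S^*$.

*3.2. Motivation.* No choice of weight makes (1) robust to clustered negative errors.

**Proposition 3.** *Let $\sigma=0$, let $L^*$ be entrywise positive of rank $r$, and let $M=L^*+S^*$. If $S^*$ is negative on a $k\times k$ submatrix with $k>n/\sqrt r$, then $(L^*,S^*,0)$ solves (1) for no $\rho>0$.*

*Proof.* The constraint $L\ge0$ is inactive at $L^*$, so optimality gives a matrix $W\in\partial\|L^*\|_*\cap\rho\,\partial\|S^*\|_1$. It has at least $r$ singular values equal to $1$, and its entries have modulus at most $\rho$. Thus $r\le\|W\|_F^2\le\rho^2n^2$. Also $W=-\rho$ on the submatrix, so $\rho k\le\|W\|\le1$. Together these give $k\le n/\sqrt r$. □

Clipping $M$ at zero does not help, because the errors on the submatrix remain negative.

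*3.3. Description of the Algorithm.* As in [2], we introduce $K=L$ and group the variables as $(L,S)$ and $(Z,K)$. Let $\operatorname{MatShrink}(\cdot,t)$ and $\operatorname{Shrink}(\cdot,t)$ denote soft thresholding at level $t$ of the singular values and of the entries, respectively. CPPA applied to (2) is as follows.

> **Algorithm 1.**
>
> *Step 0.* Choose $\beta>0$, $\tau>\beta(3+\sqrt5)/2$, $\nu>\beta$, and any starting point.
>
> *Step 1.* With $T=S^k+\Lambda_1^k/\tau$, set
> $$L^{k+1}=\operatorname{MatShrink}\big(L^k+(\Lambda_1^k+\Lambda_2^k)/\tau,\ 1/\tau\big),$$
> $$S^{k+1}=T_\Xi+\operatorname{Shrink}(T_{\Xi^c},\ \rho/\tau). \tag{$*$}$$
> With $\bar L=2L^{k+1}-L^k$ and $\bar S=2S^{k+1}-S^k$, set
> $$Z^{k+1}=\operatorname{Proj}_{\|\cdot\|_F\le\sigma}\big(Z^k+(\Lambda_1^k-\beta(\bar L+\bar S+Z^k-M))/\nu\big),$$
> $$K^{k+1}=\max\big\{K^k-(\Lambda_2^k-\beta(\bar L-K^k))/\nu,\ 0\big\},$$
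> $$\Lambda_1^{k+1}=\Lambda_1^k-\beta(\bar L+\bar S+Z^{k+1}-M),\qquad \Lambda_2^{k+1}=\Lambda_2^k-\beta(\bar L-K^{k+1}).$$
>
> *Step 2.* Increase $k$ and repeat Step 1.

*Remark 4.* Only $(*)$ differs from CPPA for (1), and the cost per iteration is unchanged.

## 4. Exact and Stable Recovery

We first prove the uncertainty principle and verify its hypothesis for random factors. We then extend it to matrices that are not sparse and deduce the recovery theorem.

**Lemma 5.** *If $U$ is $(s,\varepsilon)$-transversal and the columns of $S$ are $s$-sparse, then $\|P_US\|_*\le\varepsilon\|S\|_*$.*

*Proof.* Let $S_J$ consist of $k$ columns of $S$. We claim that

$$\det(S_J^\top P_US_J)\le\varepsilon^{2k}\det(S_J^\top S_J). \tag{4}$$

If these columns are dependent, both sides vanish. Otherwise let $Q$ be an orthonormal basis of their span. The ratio of the two determinants is $\det(Q^\top P_UQ)$. By the arithmetic-geometric mean inequality, this is at most $(\operatorname{tr}(Q^\top P_UQ)/k)^k\le\varepsilon^{2k}$.

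Expanding in principal minors and using (4), we obtain, for every $t>0$,

$$\det(I+t^{-2}S^\top P_US)\le\det(I+t^{-2}\varepsilon^2S^\top S).$$

Take logarithms and integrate over $t$. Since $\int_0^\infty\log(1+a^2/t^2)\,dt=\pi a$ for $a\ge0$, the assertion follows. □

The last step is Coulson's integral method from the theory of graph energy [17].

A span of sparse vectors need not have a well-conditioned sparse basis, so a net over the spanning vectors does not suffice to verify transversality. We count sign patterns instead, as was done for low-rank matrices in [18].

**Lemma 6.** *For each $\varepsilon\in(0,1)$ there are $\eta,c_\varepsilon>0$ with the following property. Let $R\in\Re^{n\times r}$ have independent uniform entries on $[0,1]$, with $d:=r+1\le c_\varepsilon n$. Let $U$ be spanned by its columns and the all-ones vector $\mathbf 1$. With probability at least $1-Ce^{-c_\varepsilon n}$, the subspace $U$ is $(\eta n,\varepsilon)$-transversal and $\max_i\|P_Ue_i\|^2\le12d/n$.*

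*Proof.* Let $\eta\le1/2$ be chosen later, and take $c_\varepsilon\le\varepsilon^2\eta$. Put

$$\lambda=\eta\log(e/\eta),\qquad \kappa=\sqrt{d/n}+\sqrt\lambda,\qquad G_0=\sqrt{12}\,(R-\tfrac12\mathbf 1\mathbf 1^\top),\qquad G=[\mathbf 1,G_0].$$

The range of $G$ is $U$, and (F1) applies to $G$. Outside an event of probability $2e^{-cn}$, its least singular value is at least $\sqrt n/2$, so that

$$\|P_Ux\|\le2n^{-1/2}\|G^\top x\|\quad\text{for all }x. \tag{5}$$

Since $\|G^\top e_i\|^2\le3d$, this gives the bound on $\|P_Ue_i\|$.

There are at most $e^{\lambda n}$ sets of $\lfloor\eta n\rfloor$ rows. Apply (F1) to each of them with $t=C\sqrt{\lambda n}$. Outside a further event of probability $2e^{-\lambda n}$, (5) yields

$$\|P_Ux\|\le C\kappa\|x\|\quad\text{for all }\eta n\text{-sparse }x. \tag{6}$$

Now let $E$ be spanned by $\eta n$-sparse vectors, with $\dim E=k$. If $k>\eta n$, then $\operatorname{tr}(P_UP_E)\le d\le\varepsilon^2k$. Assume therefore that $k\le\eta n$, and let $\mathcal Q_k$ be the set of orthonormal bases $Q\in\Re^{n\times k}$ of all such subspaces. Put $h=\sqrt{\eta/n}$ and $m=\lceil1/\eta\rceil$. Call two members of $\mathcal Q_k$ equivalent if they give the same signs to all the numbers

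$$Q_{ij}-lh,\qquad i\le n,\quad j\le k,\quad l\in\{-m,\dots,m\}.$$

Each $Q$ is the product of an $n\times k$ matrix with $\eta n$-sparse columns and a $k\times k$ matrix. There are at most $e^{\lambda nk}$ choices of supports of size $\lfloor\eta n\rfloor$. For each choice, the displayed numbers are $(2m+1)nk$ polynomials of degree at most $2$ in $\lceil2\eta nk\rceil$ variables, some possibly unused. By (F5), the total number of classes is at most $e^{C\lambda nk}$.

Choose a representative $Q'$ of each class, independently of $R$. Its columns are supported on a common set of at most $\eta nk$ coordinates, so $\|Q'^\top\mathbf 1\|^2\le\eta nk$. The function $G_0\mapsto\|G_0^\top Q'\|_F$ is convex and $1$-Lipschitz, with mean at most $\sqrt{rk}$. Apply (F2) with $t=C\sqrt{\lambda nk}$ and take a union bound over the classes and over $k$. Outside an event of probability $\sum_ke^{-\lambda nk}\le2e^{-\lambda n}$, (5) gives

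$$\|P_UQ'\|_F\le C\kappa\sqrt k\quad\text{for all representatives.} \tag{7}$$

Let $Q$ be equivalent to $Q'$. At each position, either their entries differ by at most $h$, or both have modulus greater than $mh\ge(\eta n)^{-1/2}$. The latter occurs at most $\eta n$ times per column. Thus $Q-Q'$ is the sum of a matrix of Frobenius norm at most $\sqrt{\eta k}$ and a matrix with $\eta n$-sparse columns of norm at most $2$. By (6) and (7),

$$\operatorname{tr}(P_UP_E)^{1/2}=\|P_UQ\|_F\le C\kappa\sqrt k.$$

It remains to choose $\eta$, and then $c_\varepsilon$, so small that $C\kappa\le\varepsilon$. □

For weights $w\in[0,1]^n$, define

$$\|A\|_w=\max\{\langle Y,A\rangle:\|Y\|\le1,\ \|Ye_j\|\le w_j\ \forall j\}=\min_{A=A_1+A_2}\Big\{\|A_1\|_*+\sum_jw_j\|A_2e_j\|\Big\}. \tag{8}$$

The two expressions agree by duality.

**Lemma 7.** *Under the hypotheses of Lemma 5, $\|P_US\|_w\le\sqrt2\,\varepsilon\|S\|_w$.*

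*Proof.* Columns of weight zero may be deleted. Let $b_j$ be independent Bernoulli variables with means $w_j^2$, and put $\Delta=\operatorname{diag}(b_j/w_j)$. The columns of $S\Delta$ are $s$-sparse. By Lemma 5, it suffices to prove that, for every $A$,

$$\mathbb E\|A\Delta\|_*\le\|A\|_w\le\sqrt2\,\mathbb E\|A\Delta\|_*. \tag{9}$$

This is an inequality of noncommutative Rosenthal type (compare [19]), which we prove directly.

Since $\mathbb E\Delta^2=I$, concavity of the trace of the square root gives $\mathbb E\|A_1\Delta\|_*\le\|A_1\|_*$. The triangle inequality gives $\mathbb E\|A_2\Delta\|_*\le\sum_jw_j\|A_2e_j\|$. This proves the left inequality.

For the right one, let $Y$ be feasible in (8), with columns $y_j$. Put $X=A\Delta$ and $N=(XX^\top)^{1/2}$. Let $N_j^0$ and $N_j^1$ be the values of $N$ with $b_j$ set to $0$ and $1$. Operator monotonicity of the square root gives $N_j^0\preceq N\preceq N_j^1$. The columns of $X$ lie in the range of $N$, and $\operatorname{tr}(X^\top N^\dagger X)=\operatorname{tr}N$. Hence, by the Cauchy–Schwarz inequality,

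$$\langle Y,A\rangle^2=\Big(\mathbb E\sum_j\frac{b_j}{w_j}\langle y_j,Xe_j\rangle\Big)^2\le\mathbb E\operatorname{tr}N\cdot\sum_j\mathbb E\,y_j^\top N_j^1y_j. \tag{10}$$

Moreover,

$$\mathbb E\,y_j^\top N_j^1y_j\le\mathbb E\,y_j^\top Ny_j+w_j^2\,\mathbb E\operatorname{tr}(N_j^1-N_j^0)=\mathbb E\,y_j^\top Ny_j+\mathbb E\operatorname{tr}(N-N_j^0).$$

The first terms sum to at most $\mathbb E\operatorname{tr}N$, because $\|Y\|\le1$. If $W\in\partial\|X\|_*$, then $\operatorname{tr}(N-N_j^0)\le\langle We_j,Xe_j\rangle$, so the second terms also sum to at most $\mathbb E\operatorname{tr}N$. Since $\operatorname{tr}N=\|A\Delta\|_*$, (10) proves (9). □

For $0<\alpha\le1$, put

$$[Y]_\alpha=\max\Big\{\|Y\|,\ \alpha^{-1/2}\max_j\|Ye_j\|,\ \alpha^{-1/2}\max_i\|Y^\top e_i\|\Big\}.$$

The next estimate charges nothing for the $\ell_1$ mass of $H$ on $\Gamma$.

**Lemma 8.** *Let $U,V$ be $(2\delta n,\varepsilon)$-transversal subspaces of dimension at most $\alpha n$, where $0<\delta,\alpha\le1$ and $\varepsilon\le1/24$. Let $\Gamma$ be $\delta n$-thin, and put $m(H)=\|H_{\Gamma^c}\|_1/\sqrt n$. Then, for all $Y$ and $H$,*

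$$\langle Y,H-H_\perp\rangle\le[Y]_\alpha\,\Phi(H),\qquad \Phi(H):=34\varepsilon\|H_\perp\|_*+\frac{64\sqrt\alpha}{\delta}\,m(H). \tag{11}$$

*Proof.* Let $c_j$ be the $\ell_1$ norm of column $j$ of $H_{\Gamma^c}$, and let $u=\sum_jc_j$. Put $J=\{j:c_j>u/(\delta n)\}$, and define a set $I$ of rows in the same way. Both sets have at most $\delta n$ elements.

Let $\|\cdot\|_{\rm c}$ be the norm (8) with weights $\sqrt\alpha$ on $J$ and $1$ elsewhere. Let $\|\cdot\|_{\rm r}$ be its analogue for rows and the set $I$. Put

$$\|A\|_\diamond=\min_{A=A_1+A_2}\big(\|A_1\|_{\rm c}+\|A_2\|_{\rm r}\big).$$

From (8) we read off

$$\|AD_{J^c}\|_*\le\|A\|_{\rm c}\le\|A\|_*,\qquad \|TA\|_{\rm c}\le\|T\|\|A\|_{\rm c},$$

and their transposes. These imply $\|D_{I^c}A\|_{\rm c}\le\|A\|_\diamond$. Also $\langle Y,A\rangle\le[Y]_\alpha\|A\|_\diamond$, so it suffices to prove that $\|H-H_\perp\|_\diamond\le\Phi(H)$.

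*Step 1.* We show that $A:=D_{I^c}H$ satisfies

$$\|P_UA\|_{\rm c}\le\omega:=\sqrt2\,\varepsilon\|H\|_\diamond+\frac{4\sqrt\alpha}{\delta}\,m(H). \tag{12}$$

Let $Y'$ attain the maximum defining $\|P_UA\|_{\rm c}$. We may assume that $Y'=P_UY'$. Its column norms $w_j$ satisfy $w_j\le\sqrt\alpha$ on $J$ and $\sum_jw_j^2\le\alpha n$. Therefore

$$\sum_jw_jc_j\le\sqrt\alpha\,u+\sqrt{\alpha n}\Big(\sum_{j\notin J}c_j^2\Big)^{1/2}\le2\sqrt{\alpha/\delta}\;u.$$

Write $A=S+F$, where $F$ keeps the entries outside $\Gamma$ with $|A_{ij}|\le c_j/(\delta n)$. The columns of $S$ are $2\delta n$-sparse, and $\|Fe_j\|\le c_j/\sqrt{\delta n}$. By Lemma 7 with the weights $w_j$,

$$\langle Y',P_UA\rangle\le\sqrt2\,\varepsilon\|S\|_w+\|F\|_w\le\sqrt2\,\varepsilon\|A\|_w+\frac{2}{\sqrt{\delta n}}\sum_jw_jc_j.$$

Since $\|A\|_w\le\|A\|_{\rm c}\le\|H\|_\diamond$, this proves (12).

*Step 2.* Because $\|P_UD_I\|\le\varepsilon$, the operator $P_UD_{I^c}P_U$ has an inverse $\Theta$ on $U$ of norm at most $2$. Thus $\Pi=\Theta P_UD_{I^c}$ is an oblique projector onto $U$. It satisfies

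$$\Pi=\Pi D_{I^c},\qquad \|\Pi\|\le2,\qquad \|\Pi-P_U\|=\|\Theta P_UD_I(I-P_U)\|\le2\varepsilon.$$

Define $\Pi'$ from $V$ and $J$ in the same way. By (12) and its transpose,

$$\|\Pi H\|_{\rm c}\le2\omega,\qquad \|H\Pi'^\top\|_{\rm r}\le2\omega,\qquad \|\Pi H\Pi'^\top\|_*\le2\|\Pi HD_{J^c}\|_*\le4\omega.$$

Since $I-\Pi$ annihilates $U$ and $I-\Pi'$ annihilates $V$,

$$H=\Pi H+H\Pi'^\top-\Pi H\Pi'^\top+(I-\Pi)H_\perp(I-\Pi')^\top.$$

The last term differs from $H_\perp$ by at most $(4\varepsilon+4\varepsilon^2)\|H_\perp\|_*$ in nuclear norm. Hence $x:=\|H-H_\perp\|_\diamond$ satisfies

$$x\le8\omega+5\varepsilon\|H_\perp\|_*\le12\varepsilon x+17\varepsilon\|H_\perp\|_*+\frac{32\sqrt\alpha}{\delta}\,m(H).$$

As $12\varepsilon\le1/2$, we conclude that $x\le\Phi(H)$. □

Taking $\alpha=1$ in Lemma 8 gives in particular

$$\|H\|_*\le2\|H_\perp\|_*+\frac{64}{\delta}\,m(H)\qquad\text{if }\varepsilon\le1/34. \tag{13}$$

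We can now prove the main result.

**Theorem 9.** *There are absolute constants $\delta,c,C>0$ such that the following holds. Let $0\le p<1/2$, $\gamma=1-2p$, and $\rho=\theta/\sqrt n$, where*

$$r+\log n\le c\gamma^2n,\qquad \tfrac13\le\theta\le1,\qquad \theta^2p(1-p)\le0.03. \tag{14}$$

*With probability at least $1-Ce^{-cn}$, the factors in Assumption 2 have the following property.*

*Fix any $\delta n$-thin set $\Gamma$, and let $\Omega$ contain each position independently with probability $p$. With probability at least $1-e^{-c\gamma^2n}$ over $\Omega$, the next statement holds simultaneously for all $L^*,S^*,Z^*,\sigma$ as in Assumption 2. If $S^*$ vanishes outside $\Gamma\cup\Omega$ and $M_{ij}<-\sigma$ on $\Gamma$, then every solution $(\hat L,\hat S,\hat Z)$ of (2) satisfies*

$$\|\hat L-L^*\|_*+\|\hat S-S^*\|_*+\frac1{\sqrt n}\|(\hat L-L^*)_{\Gamma^c}\|_1\le\frac{C\sqrt n\,\sigma}{1-2p}. \tag{15}$$

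*In particular, recovery is exact when $\sigma=0$. If $p=0$, the conclusion holds for all $\delta n$-thin sets $\Gamma$ simultaneously.*

The choice $\theta=1/3$ is admissible for every $p<1/2$. The choice $\theta=1$ of [2] is admissible for $p\le0.03$.

*Proof.* Put $\zeta=10^{-3}$. We fix an absolute constant $\varepsilon\le10^{-4}$ below, take $\eta$ from Lemma 6, set $\delta=\eta/2$, and choose $c$ last.

Let $U$ be spanned by $\mathbf 1$ and the columns of $R_1$, and let $V$ be spanned by $\mathbf 1$ and those of $R_2$. Put $\alpha=12(r+1+\log n)/n\le24c\gamma^2$. By Lemma 6, with probability at least $1-Ce^{-cn}$ both subspaces are $(2\delta n,\varepsilon)$-transversal, have dimension at most $\alpha n$, and satisfy

$$\|P_Ue_i\|^2\le\alpha,\qquad \|P_Ve_i\|^2\le\alpha\qquad\text{for all }i. \tag{16}$$

Fix such factors and a set $\Gamma$.

*Step 1: the random positions.* Put $v=\sqrt{2p(1-p)}$ and $a=2v+2\zeta\le2$. We show that, with the stated probability,

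$$\|H_{\Omega\setminus\Gamma}\|_1\le\Big(p+\frac\gamma4\Big)\|H_{\Gamma^c}\|_1+a\sqrt n\,\|H_\perp\|_*\quad\text{for all }H. \tag{17}$$

This is trivial if $p=0$. In general, let $\chi$ be the indicator matrix of $\Omega$, and put

$$\mathcal H=\Big\{H:a\|H_\perp\|_*+\frac\gamma4m(H)\le1\Big\},\qquad f(\chi)=\frac1{\sqrt n}\sup_{H\in\mathcal H}\sum_{(i,j)\notin\Gamma}(\chi_{ij}-p)|H_{ij}|.$$

By (13), every $H\in\mathcal H$ has $\|H\|_F\le C/\gamma$. By homogeneity, (17) follows from $f(\chi)\le1$.

Let $\chi'$ be an independent copy of $\chi$, and put $X=(\chi-\chi')_{\Gamma^c}$. Its entries are independent and symmetric, with variance at most $v^2$. Jensen's inequality and (F3), applied conditionally on the $|X_{ij}|$, give

$$\sqrt n\,\mathbb Ef\le\mathbb E\sup_{H\in\mathcal H}\langle X,H\rangle.$$

By Lemma 8,

$$\langle X,H\rangle=\langle X,H_\perp\rangle+\langle X-X_\perp,H-H_\perp\rangle\le\|X\|\|H_\perp\|_*+[X-X_\perp]_\alpha\Phi(H).$$

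For small $c$, (F4) gives $\mathbb E\|X\|\le(2v+\zeta)\sqrt n$. We have $X-X_\perp=P_UX+(I-P_U)XP_V$. This matrix has spectral norm at most $2\|X\|$, and by (16) its $j$th column has norm at most $\|P_UXe_j\|+\sqrt\alpha\|X\|$. By (F2) and a union bound,

$$\mathbb E\max_j\|P_UXe_j\|\le\sqrt{\alpha n}+C\sqrt{\log n}\le C\sqrt{\alpha n}.$$

Rows are treated in the same way. Thus $\mathbb E[X-X_\perp]_\alpha\le C_1\sqrt n$, with $C_1$ independent of $\varepsilon$ and $\delta$. Consequently,

$$\mathbb Ef\le\frac{2v+\zeta}{a}+C_1\Big(\frac{34\varepsilon}{a}+\frac{256\sqrt\alpha}{\delta\gamma}\Big).$$

The first term is at most $1-\zeta/2$. Since $a\ge2\zeta$ and $\sqrt\alpha/\gamma\le\sqrt{24c}$, we can choose $\varepsilon$, and then $c$, so that $\mathbb Ef\le1-\zeta/4$. The function $f$ is convex and $C/(\gamma\sqrt n)$-Lipschitz. Hence (F2) gives $\mathbb P(f>1)\le e^{-c\gamma^2n}$, which proves (17).

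*Step 2: growth of the objective.* Assume (17). Write $\varphi(L,S)=\|L\|_*+\rho\|S_{\Xi^c}\|_1$, and let $H$ be arbitrary. We have $\Gamma\subset\Xi\subset\Gamma\cup\Omega$, and $S^*$ vanishes outside $\Gamma\cup\Omega$. Therefore

$$\|(S^*-H)_{\Xi^c}\|_1-\|S^*_{\Xi^c}\|_1\ge\|H_{\Gamma^c}\|_1-2\|H_{\Omega\setminus\Gamma}\|_1\ge\frac\gamma2\|H_{\Gamma^c}\|_1-2a\sqrt n\,\|H_\perp\|_*. \tag{18}$$

Next, $\|P_UHP_V\|_*=\langle Y,H-H_\perp\rangle$ for some $Y=P_UYP_V$ with $\|Y\|\le1$. By (16), $[Y]_\alpha\le1$, so $\|P_UHP_V\|_*\le\Phi(H)$. Combining this with (3) and (18), we get

$$\varphi(L^*+H,S^*-H)-\varphi(L^*,S^*)\ge(1-2\theta a-34\varepsilon)\|H_\perp\|_*+\Big(\frac{\theta\gamma}2-\frac{64\sqrt\alpha}{\delta}\Big)m(H).$$

By (14), $2\theta a\le4\sqrt{0.06}+4\zeta<0.984$, so the first coefficient is at least $1/100$. For small $c$, the second is at least $\gamma/12$. By (13),

$$\varphi(L^*+H,S^*-H)-\varphi(L^*,S^*)\ge c\gamma\big(\|H\|_*+m(H)\big). \tag{19}$$

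*Step 3: the noise.* Take $H=\hat L-L^*$, so that $\hat S=S^*-H+(Z^*-\hat Z)$. The triple $(L^*,S^*,Z^*)$ is feasible, so the left side of (19) is at most

$$\rho\|Z^*-\hat Z\|_1\le2\rho n\sigma\le2\sqrt n\,\sigma.$$

Finally, $\|\hat S-S^*\|_*\le\|H\|_*+2\sqrt n\,\sigma$. This proves (15). □

## 5. Application to the Algorithm and to Matrix Completion

We first return to Algorithm 1.

**Corollary 10.** *Under the hypotheses and on the event of Theorem 9, the iterates $(L^k,S^k)$ of Algorithm 1 converge from any starting point to a pair satisfying (15). If $\sigma=0$, the limit is $(L^*,S^*)$.*

*Proof.* Problem (2) is feasible and has bounded level sets, so it has a solution. Its two-block form has a Lagrange multiplier, because the point $L=K=\mathbf 1\mathbf 1^\top$, $Z=0$, $S=M-L$ is feasible and lies in the relative interior of the domain of the objective. The two constraint matrices have squared norms $(3+\sqrt5)/2$ and $1$. By [2, Theorem 6], CPPA converges to a saddle point whenever one exists and the two proximal parameters exceed $\beta$ times these squared norms. Now apply Theorem 9. □

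For pure erasures, the uncertainty principle gives a short argument that needs no sign condition.

**Corollary 11.** *There are absolute constants $\delta,c,C>0$ such that, for factors as in Assumption 2 with $r\le cn$, the following holds with probability at least $1-Ce^{-cn}$. For every $B\in\Re^{r\times r}$ and every $\delta n$-thin set $\Gamma$, the matrix $L^*=R_1BR_2^\top$ is the unique solution of*

$$\min_L\ \|L\|_*\quad\text{s.t.}\quad L_{\Gamma^c}=L^*_{\Gamma^c}.$$

*Proof.* Apply Lemma 6 with $\varepsilon=1/4$ to both factors, obtaining subspaces $U$ and $V$. If $H$ is supported on $\Gamma$, Lemma 5 shows that $\|P_UH\|_*$ and $\|HP_V\|_*$ are at most $\frac14\|H\|_*$. Hence $\|H_\perp\|_*\ge\frac12\|H\|_*$, and (3) gives

$$\|L^*+H\|_*\ge\|L^*\|_*+\tfrac14\|H\|_*.\qquad\square$$

For example, one may delete every entry that is among the $\lfloor\delta n\rfloor$ largest in both its row and its column.

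*Remark 12.* The order $n$ of the budget per row is optimal, and $\delta$ cannot be $1/2$. Let $n$ be even, let $L^*$ be positive, and let $\Gamma$ consist of the two off-diagonal blocks of side $n/2$. The block diagonal part of $L^*$ is nonnegative, agrees with $L^*$ outside $\Gamma$, and has nuclear norm at most $\|L^*\|_*$. Thus $L^*$ is not the unique solution.

## 6. Concluding Remarks

For the random factors of [2], the value of nonnegativity lies in screening the data. At rank a small constant times $n$, a single negative block with $O(n)$ entries defeats (1) for every weight. With high probability, model (2) corrects every $\delta n$-thin pattern of screened errors, which may contain a constant fraction of all entries, at the same cost per iteration.

Two restrictions remain. The constants $c$ and $\delta$ are small and have not been optimized, so the theorem does not certify the particular sizes tested in [2]. Also, when $p>0$, the set $\Gamma$ may depend on the low-rank matrix but must be fixed before $\Omega$ is drawn.
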